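# Leverage Scores of a Trimmed Sample: A Correction and an Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Zhang stated that the leverage scores of any rank $k$ matrix can be estimated within $\frac1{2\rho}$ from $C\kappa^2nk^2\rho^2$ uniformly sampled entries, by trimming and one SVD. With an absolute constant $C$ this statement is false, and no other estimator satisfies it either. Its derivation loses a factor that measures the largest entry of the matrix. We restore this factor and prove the resulting theorem in about one page, using only scalar tail inequalities. The proof needs no spectral norm bound for the sparse noise matrix and no perturbation theory of singular vectors. It also gives explicit constants, replaces $\rho^2$ by $\rho$, and lowers the failure probability from $n^{-3}$ to $e^{-2\sqrt n}$.

## 1 Introduction

Matrix completion asks for a low-rank matrix given a few of its entries. The number of entries needed depends on the leverage scores of the matrix [3, 4], so one would like to learn these scores from the sample itself.

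Let $\mathbf M$ be an $n_1\times n_2$ matrix of rank $k$ and condition number $\kappa$, and let $n=\max\{n_1,n_2\}$. We observe the entries in a uniformly random set $\Omega$. Let $\widetilde{\mathbf M}$ be the zero-filled observation after its oversampled rows and columns are trimmed. The main theorem of Wang, Zhang and Zhang [14, Theorem 4] asserts that if

$$|\Omega|\ \ge\ C\kappa^2nk^2\rho^2, \tag{1}$$

then with probability at least $1-n^{-3}$ the leverage scores ($i=j$) and cross leverage scores ($i\ne j$) obey

$$\big|\mu_{ij}(\mathbf M)-\mu_{ij}(\widetilde{\mathbf M}_k)\big|\ \le\ \frac1{2\rho}\qquad\text{for all } i,j\in[n_1]. \tag{2}$$

The proof in [14] quotes a bound on the angle between two subspaces from [8, Lemma C.1]. That bound rests on the spectral norm estimate of Keshavan, Montanari and Oh [10, Lemma 3.2], which is where the work is done. Following [6, 7], its proof discretizes two high-dimensional spheres, separates light and heavy pairs of coordinates, and controls the heavy pairs by a discrepancy property of random graphs.

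Later, Le, Levina and Vershynin [11] gave another proof of such estimates for adjacency matrices, using Grothendieck–Pietsch factorization and an iterated graph decomposition. The matrix Bernstein inequality gives a quicker route, but it costs a factor $\log n$ that (1) does not allow.

The estimate of [10] is proportional to the largest entry of $\mathbf M$. This dependence is not displayed in [8, Lemma C.1], where the matrix is assumed incoherent, and [14] uses the bound without that assumption. Define

$$\theta\ =\ \frac{n_1n_2\,\|\mathbf M\|_\infty^2}{\sigma_k^2(\mathbf M)}. \tag{3}$$

What this chain of arguments actually yields is (2) under the condition

$$|\Omega|\ \ge\ C\sqrt a\;n\theta\rho^2,\qquad a=\frac{n}{\min\{n_1,n_2\}}. \tag{4}$$

Our starting point is that under (4) the two subspaces need not be compared at all. A leverage score is at most a squared row norm divided by $\sigma_k^2$, and trimming bounds the row norms by construction. It remains to bound $\sigma_k(\widetilde{\mathbf M})$ from below, which is a question about a $k\times k$ matrix. Row norms of spectral estimates have been bounded before, for example in [9, Appendix A.2], there with a logarithmic factor and with the help of a spectral norm bound.

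The contributions are the following.

- We show that (1) does not imply (2) for any absolute constant $C$. The theorem of [14] therefore cannot be proved as printed.
- We give an elementary proof of (2) under $|\Omega|\ge100\,n\theta\rho$, for $\rho\ge1$. This improves on (4). It also gives the statement of [14], for every rank, shape and accuracy, with $C=400\mu\nu$, where $\mu$ and $\nu$ are the row and column coherences.
- We show that for this estimator the factor $\theta$ cannot be replaced by any $o(\theta)$.

Section 2 fixes notation and lists the standard tools. Section 3 states the counterexamples and the corrected theorem. Section 4 discusses the consequences for row weighting. The proofs are in the appendix.

## 2 Notation and Preliminaries

Write $[r]=\{1,\dots,r\}$, and let $\mathbf e_i$ be the standard basis vectors. For a matrix $\mathbf A$, we denote the $i$-th row by $\mathbf a^{(i)}$ and the singular values by $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$. The spectral norm, Frobenius norm and largest absolute entry are $\|\mathbf A\|_2$, $\|\mathbf A\|_F$ and $\|\mathbf A\|_\infty$.

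Let $\mathbf A_k$ be a rank $k$ truncated SVD of $\mathbf A$, with left singular vectors $\mathbf U_{\mathbf A,k}$. Ties may be broken arbitrarily. Put

$$\mu_{ij}(\mathbf A_k)=(\mathbf U_{\mathbf A,k}\mathbf U_{\mathbf A,k}^T)_{ij},\qquad \mu_i=\mu_{ii}.$$

The column scores $\nu_j$ are the row scores of the transpose. For $\mathbf M$ we set $\kappa=\sigma_1/\sigma_k$, $\mu=\frac{n_1}k\max_i\mu_i$ and $\nu=\frac{n_2}k\max_j\nu_j$.

Throughout, $N=n_1n_2$, the set $\Omega$ is uniform among the $m$-element subsets of $[n_1]\times[n_2]$, and $p=m/N$. Independent sampling with a common probability reduces to this model by conditioning on $|\Omega|$. The matrix $\mathcal P_\Omega(\mathbf M)$ agrees with $\mathbf M$ on $\Omega$ and is zero elsewhere. We obtain $\widetilde{\mathbf M}$ from it by zeroing each row with more than $2m/n_1$ observations and each column with more than $2m/n_2$.

The next inequality is standard.

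**Lemma 1.** *If $\sigma_k(\mathbf A)>0$, then $|\mu_{ij}(\mathbf A_k)|\le\max_l\|\mathbf a^{(l)}\|_2^2\big/\sigma_k^2(\mathbf A)$ for all $i,j$.*

*Proof.* The SVD gives $\|\mathbf a^{(i)}\|_2^2=\sum_l\sigma_l^2(\mathbf A)(\mathbf U_{\mathbf A})_{il}^2\ge\sigma_k^2(\mathbf A)\,\mu_i(\mathbf A_k)$. By Cauchy–Schwarz, $|\mu_{ij}|\le\sqrt{\mu_i\mu_j}$. ∎

We also use three textbook facts; see [13, Chapters 2 and 4] for the first two.

**Scalar tails.** Let $S=\sum_l(\delta_l-p)w_l$, where the $\delta_l$ are independent Bernoulli($p$) variables and the $w_l$ are real numbers. For $t>0$, the inequalities of Bernstein and Hoeffding give

$$\Pr(S\ge t)\le\exp\Big(\frac{-t^2}{2p\sum_l w_l^2+\frac23t\max_l|w_l|}\Big),\qquad \Pr(S\ge t)\le\exp\Big(\frac{-2t^2}{\sum_l w_l^2}\Big). \tag{5}$$

**Nets.** The unit sphere of $\mathbb R^k$ has a $\frac14$-net $\mathcal N$ with at most $9^k$ points, and every $k\times k$ matrix $\mathbf E$ satisfies

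$$\|\mathbf E\|_2\le2\max_{\mathbf x,\mathbf y\in\mathcal N}\mathbf x^T\mathbf E\mathbf y. \tag{6}$$

**Conditioning.** Suppose each position is sampled independently with probability $p=m/N$. Then $m$ is the most likely of the $N+1$ possible sample sizes, and given this size the sample is uniform. Hence every event $\mathcal B$ satisfies

$$\Pr\nolimits_{\rm uniform}(\mathcal B)\le(N+1)\Pr\nolimits_{\rm independent}(\mathcal B). \tag{7}$$

## 3 Leverage Score Estimation

Section 3.1 shows why condition (1) must be changed. Section 3.2 states the corrected theorem and compares it with (1) and (4).

### 3.1 Failure on Coherent Matrices

In both examples $n_1=n_2=n$ is even, $k=\kappa=1$, and $m=n^2/2$. For any fixed $C$ and $\rho$, condition (1) then holds once $n$ is large.

The first example uses matrices with a single nonzero entry, the familiar obstruction to matrix completion [3, 8]. It contradicts (2) at $\rho=2$, whatever estimator is used.

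**Example 1.** *Let $n\ge4$. For every estimator of $\mu_1(\mathbf M)$ from the observed entries, there is $\mathbf M\in\{\mathbf e_1\mathbf e_1^T,\ \mathbf e_2\mathbf e_1^T\}$ on which its error is at least $\frac12$ with probability at least $\frac1{10}$.*

The second example shows that the trimmed SVD fails even when $\nu=1$. The cause is the known bias that missing entries create between the diagonal and off-diagonal parts of a Gram matrix [2, 12].

**Example 2.** *Let $\mathbf M=(2\mathbf e_1+\mathbf e_2)\mathbf 1^T$, where $\mathbf 1$ is the all-one vector. Then $\mu_1(\mathbf M)=0.8$, while as $n\to\infty$,*

$$\mu_1(\widetilde{\mathbf M}_1)\ \longrightarrow\ \tfrac12\Big(1+\tfrac3{\sqrt{13}}\Big)>0.91\qquad\text{in probability.}$$

Here $\theta=4n/5$ and $m=\frac58n\theta$, and (2) fails at $\rho=5$. So no sample size condition of order $n\cdot o(\theta)$ can suffice for this estimator.

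### 3.2 The Corrected Additive-Error Bound

**Theorem 2.** *Let $\mathbf M$ be an $n_1\times n_2$ matrix of rank $k\ge1$, let $\theta$ be as in (3), and suppose $m\ge100\,n\theta$. With probability at least $1-e^{-2\sqrt n}\ge1-n^{-4}$, for all $i,j\in[n_1]$,*

$$\big|\mu_{ij}(\mathbf M)-\mu_{ij}(\widetilde{\mathbf M}_k)\big|\ \le\ |\mu_{ij}(\mathbf M)|+|\mu_{ij}(\widetilde{\mathbf M}_k)|\ \le\ \frac{9\,n_2\theta}{m}.$$

*In particular, for $\rho\ge1$ the bound (2) holds with this probability whenever $m\ge100\,n\theta\rho$.*

Compared with (4), the aspect ratio has disappeared and $\rho^2$ has become $\rho$. There is no logarithmic factor, so the average number of observations per row may stay bounded as $n$ grows.

The following corollary puts the result in the form (1). Let $\alpha=\sqrt N\,\|\mathbf M\|_\infty/\|\mathbf M\|_F$ be the ratio of the largest entry to the root mean square entry.

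**Corollary 3.** *For every $\rho>0$, condition (1) implies (2) with probability at least $1-n^{-3}$, provided that*

$$C\ \ge\ 400\min\{\mu\nu,\ \alpha^2/k\}.$$

Thus the statement of [14] holds in full under either assumption made in its sources: incoherence as in [8], or bounded entries as in [10].

## 4 Consequences for Row Weighting

### 4.1 Selecting a Row

Algorithm 2 of [14] scales a row only if its estimated leverage score is at least $1/\rho$. When $\rho\ge1$ and $m\ge100\,n\theta\rho$, Theorem 2 places every true and estimated score below $0.09/\rho$. Given $\widetilde{\mathbf M}$ and this $\rho$, the algorithm therefore stops without scaling any row.

The same happens under the stronger condition (4) with a large constant. The limitation thus belongs to the corrected statement, whichever proof is used: the additive error is small because both scores are small.

### 4.2 Descent of the Hinge Loss

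The descent analysis of [14, Theorem 7] is deterministic once accurate estimates are supplied, and it too has a short proof. Let $\mathbf A$ have rank $k$ and scores $\mu_j,\mu_{ij}$. Scale its $i$-th row by $\sqrt{1-\gamma}$, where $0<\gamma<1$, and call the new scores $\mu_j'$. For targets $\mu_j^\star$, let $L=\sum_j\max\{\mu_j-\mu_j^\star,0\}$, and define $L'$ likewise.

**Lemma 4.** *If $\mu_i'\ge\mu_i^\star$, then*

$$L-L'=\sum_{j\ne i:\ \mu_j<\mu_j^\star}\min\Big\{\frac{\gamma\mu_{ij}^2}{1-\gamma\mu_i},\ \mu_j^\star-\mu_j\Big\}\ \ge\ 0.$$

*The decrease is strict exactly when some $j$ in the sum has $\mu_{ij}\ne0$. The hypothesis holds if $\gamma=\frac{1-\mu_i^\star/\ell}{1-\mu_i^\star}$ for some $\ell\le\mu_i$ with $0<\mu_i^\star<\ell<1$.*

**Remark 1.** Given an estimate $\hat\mu_i$ with error at most $\frac1{2\rho}$, one can take $\ell=\hat\mu_i-\frac1{2\rho}$ whenever this lies in $(\mu_i^\star,1)$. This device comes from [14, Theorem 6]. The different step of [14, Theorem 5] can slightly overshoot the target $k/n_1$. For $k=1$, $n_1=100$, $\rho=5$, $\hat\mu_i=\frac15$ and $\mu_i=\frac1{10}$, it gives $\gamma=\frac{45}{49}$ and $\mu_i'=\frac4{445}<\frac1{100}$.

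## 5 Conclusions and Future Work

We have shown that the leverage score bound of [14] needs a factor measuring the largest entry of the matrix. With that factor, it follows from a row norm bound and a lower bound on one singular value. Our argument does not bound the angle between the true and estimated subspaces, and (2) does not require such a bound.

The corrected theorem does not explain the experiments of [14] on coherent matrices. Examples 1 and 2 suggest that an explanation will need assumptions on how the heavy rows are spread over the columns, together with a debiased estimator or a weaker notion of accuracy.

# Appendix

## A Key Lemma

**Lemma 5.** *If $m\ge100\,n\theta$, then $\sigma_k(\widetilde{\mathbf M})\ge\frac p2\,\sigma_k(\mathbf M)$ with probability at least $1-e^{-2\sqrt n}\ge1-n^{-4}$.*

*Proof.* Scale $\mathbf M$ so that $\sigma_k(\mathbf M)=1$, and let $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^T$ be its condensed SVD. Then $\theta=N\|\mathbf M\|_\infty^2\ge\|\mathbf M\|_F^2\ge k$. Put $d=m/n$ and $h=m/\theta^{3/2}$. The hypothesis gives

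$$100k\le100\,\theta\le d\le n,\qquad h\ge\frac{1000\,n}{\sqrt d}\ge1000\sqrt n. \tag{8}$$

We work with independent Bernoulli($p$) indicators $\delta_{ij}$, keep the trimming thresholds at $2m/n_1$ and $2m/n_2$, and apply (7) at the end.

For unit vectors $\mathbf x,\mathbf y\in\mathbb R^k$, set $w_{ij}=p^{-1}(\mathbf U\mathbf x)_i\,M_{ij}\,(\mathbf V\mathbf y)_j$. Lemma 1, applied to $\mathbf M$ and $\mathbf M^T$, gives $(\mathbf U\mathbf x)_i^2\le\mu_i\le\theta/n_1$ and $(\mathbf V\mathbf y)_j^2\le\nu_j\le\theta/n_2$. Also $M_{ij}^2\le\theta/N$, and $\mathbf U\mathbf x$ and $\mathbf V\mathbf y$ are unit vectors. Hence

$$|w_{ij}|\le\frac{\theta^{3/2}}{pN}=\frac1h,\qquad \sum_{i,j}w_{ij}^2\le\frac{\theta}{p^2N}=\frac\theta{pm}. \tag{9}$$

*Sampling.* Let $\mathbf E=p^{-1}\mathbf U^T\mathcal P_\Omega(\mathbf M)\mathbf V-\boldsymbol\Sigma$, so that $\mathbf x^T\mathbf E\mathbf y=\sum_{i,j}(\delta_{ij}-p)w_{ij}$. By (8), (9) and $pm\ge d^2$,

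$$p\sum w_{ij}^2\le\frac\theta m\le\frac1h,\qquad \sum w_{ij}^2\le\frac\theta{d^2}\le\frac1{10^4k}.$$

At $t=\frac18$, the two bounds in (5) are therefore at most $e^{-h/140}$ and $e^{-300k}$. Their geometric mean is also a bound, so (6) gives

$$\Pr\big(\|\mathbf E\|_2>\tfrac14\big)\le81^k\,e^{-150k}\,e^{-h/280}\le e^{-h/280}.$$

*Trimming.* Let $D_i$ be the number of observations in row $i$. Its mean is $d_1=m/n_1\ge d$. The trimmed rows contain $T_R=\sum_iX_i$ observations, where $X_i=D_i$ if $D_i>2d_1$ and $X_i=0$ otherwise. Since $2(\ln2-\frac18)>\frac98$,

$$e^{X_i/8}\le1+2^{D_i}e^{-9d_1/8}.$$

As $\mathbb E\,2^{D_i}=(1+p)^{n_2}\le e^{d_1}$, we get $\mathbb E\,e^{X_i/8}\le1+e^{-d/8}$. By (8), $ne^{-d/8}\le n/\sqrt d\le h/1000$. The rows are independent, so Markov's inequality gives

$$\Pr(T_R>h/8)\le\exp\big(ne^{-d/8}-h/64\big)\le e^{-h/280}.$$

The same bound holds for the number $T_C$ of observations in the trimmed columns.

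*Conclusion.* Outside an event of probability $3e^{-h/280}$, we have $\|\mathbf E\|_2\le\frac14$ and trimming deletes at most $T_R+T_C\le h/4$ observations. By (9), each deletion changes $p^{-1}\mathbf x^T\mathbf U^T\mathcal P_\Omega(\mathbf M)\mathbf V\mathbf y$ by at most $1/h$, for all unit $\mathbf x,\mathbf y$. Thus

$$\big\|p^{-1}\mathbf U^T\widetilde{\mathbf M}\mathbf V-\boldsymbol\Sigma\big\|_2\le\tfrac14+\tfrac14 .$$

The min–max principle for singular values [1, Chapter III] now gives $\sigma_k(\widetilde{\mathbf M})\ge\sigma_k(\mathbf U^T\widetilde{\mathbf M}\mathbf V)\ge p/2$.

Finally, $n\ge100$ implies $n^2\le e^{\sqrt n}$. By (7) and (8), the failure probability under uniform sampling is at most

$$3(n^2+1)e^{-h/280}\le n^3e^{-3.5\sqrt n}\le e^{-2\sqrt n}\le n^{-4}.\qquad∎$$

## B Proofs of the Results

### B.1 Proof of Theorem 2

Each row of $\mathbf M$ has squared norm at most $n_2\|\mathbf M\|_\infty^2$. Because of trimming, each row of $\widetilde{\mathbf M}$ has squared norm at most $2pn_2\|\mathbf M\|_\infty^2$. On the event of Lemma 5, Lemma 1 gives

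$$|\mu_{ij}(\mathbf M)|\le\frac{n_2\theta}N\le\frac{n_2\theta}m,\qquad |\mu_{ij}(\widetilde{\mathbf M}_k)|\le\frac{2pn_2\|\mathbf M\|_\infty^2}{p^2\sigma_k^2(\mathbf M)/4}=\frac{8n_2\theta}m.$$

Adding the two bounds proves the theorem. ∎

### B.2 Proof of Corollary 3

From $|M_{ij}|\le\sigma_1\sqrt{\mu_i\nu_j}$ we get $\theta\le\mu\nu\kappa^2k^2$. From $\|\mathbf M\|_F^2\le k\sigma_1^2$ we get $\theta\le\alpha^2\kappa^2k$. So (1) implies $m\ge400\,n\theta\rho^2$.

If $\rho\ge\frac12$, Theorem 2 applies and bounds the error by $\frac9{400\rho^2}\le\frac1{2\rho}$. If $\rho<\frac12$, then (2) always holds, because the difference of two orthogonal projections has spectral norm at most one. ∎

### B.3 Proof of Example 1

The set $\Omega$ misses both $(1,1)$ and $(2,1)$ with probability $\frac{N-2}{4(N-1)}\ge\frac15$. On this event the two matrices produce the same observations, while their first leverage scores are $1$ and $0$. Any output is at distance at least $\frac12$ from one of these values. The two error probabilities therefore sum to at least $\frac15$. ∎

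### B.4 Proof of Example 2

Both trimming thresholds equal $n$, so nothing is trimmed. Consider the fractions of columns observed in row 1, in row 2, and in both rows. By Hoeffding's inequality and (7), they converge in probability to $\frac12$, $\frac12$ and $\frac14$.

The matrix $\frac1n\widetilde{\mathbf M}\widetilde{\mathbf M}^T$ vanishes outside its leading $2\times2$ block, and this block converges to

$$\frac12\begin{pmatrix}4&1\\1&1\end{pmatrix}.$$

The limit has distinct eigenvalues, and the squared first coordinate of its leading unit eigenvector is $\frac12(1+3/\sqrt{13})$. The claim follows by continuity. ∎

### B.5 Proof of Lemma 4

Let $\mathbf W$ be the diagonal scaling matrix, let $\mathbf U$ be an orthonormal basis of the range of $\mathbf A$, and put $\mathbf u=\mathbf U^T\mathbf e_i$. The projection onto the range of $\mathbf W\mathbf A$ is

$$\mathbf W\mathbf U(\mathbf I-\gamma\mathbf u\mathbf u^T)^{-1}\mathbf U^T\mathbf W=\mathbf W\mathbf U\Big(\mathbf I+\frac{\gamma\mathbf u\mathbf u^T}{1-\gamma\mu_i}\Big)\mathbf U^T\mathbf W.$$

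Its diagonal gives the update formulas of [5, Lemma 5]:

$$\mu_i'=\frac{(1-\gamma)\mu_i}{1-\gamma\mu_i}\le\mu_i,\qquad \mu_j'=\mu_j+\frac{\gamma\mu_{ij}^2}{1-\gamma\mu_i}\quad(j\ne i).$$

The scores sum to $k$, so $L=k-\sum_j\min\{\mu_j,\mu_j^\star\}$, and likewise for $L'$. The minimum is unchanged for $j=i$ and for every $j$ with $\mu_j\ge\mu_j^\star$. For each remaining $j$ it increases by $\min\{\mu_j'-\mu_j,\ \mu_j^\star-\mu_j\}$. This proves the identity and the criterion for strict decrease.

For the stated $\gamma$, the map $t\mapsto\frac{(1-\gamma)t}{1-\gamma t}$ is increasing on $[0,1]$ and sends $\ell$ to $\mu_i^\star$. Since $\mu_i\ge\ell$, we obtain $\mu_i'\ge\mu_i^\star$. ∎
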